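\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\E{\mathsf{E}}
\def\T{{\sf T}}
\def\tr{\operatorname{tr}}
\def\cT{\mathcal{T}}
\def\cL{\mathcal{L}}
\def\cM{\mathcal{M}}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\title{Six More Decibels of Free Privacy: Wireless Federated Learning With Sample-Dependent Perturbations of Vanishing Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL) with uncoded transmission, receiver noise can provide $(\epsilon,\delta)$-differential privacy (DP). Liu and Simeone showed that this costs nothing below a threshold on the signal-to-noise ratio (SNR), and that Gaussian artificial noise does not help. This paper shows that a perturbation of vanishing power does help if it depends on the individual samples. For high-dimensional models and sufficiently small $\delta$, it asymptotically multiplies the threshold by at least four, even relative to exact Gaussian accounting. It also gives a positive threshold at $\delta=0$. The result holds for orthogonal and non-orthogonal access and for any number of adaptive iterations, and the optimal power allocation is derived. Converse results show that the threshold is exact for uncoded transmission with vanishing perturbations. In particular, for boundedly many devices and iterations, a gain is possible precisely when $\delta$ decays faster than every inverse power of the local data set size.
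\end{abstract}

\section{Introduction}
In federated learning (FL), devices train a common model by reporting gradients to a server. Differential privacy (DP) \cite{dwork} limits what these reports reveal about any one sample, usually at the price of added noise. A wireless receiver already supplies noise. It is therefore natural to ask how large the signal-to-noise ratio (SNR) can be before privacy begins to cost accuracy.

This paper answers the question for uncoded transmission in high dimension. The devices cannot design the channel noise, do not know each other's data, and do not know their future gradients. We show that they can nevertheless halve the effective sensitivity of the received signal, using a vanishing fraction of their power.

\subsection{Wireless Federated Learning}
Channel noise was used for privacy by Seif, Tandon and Li \cite{seif}, by Koda et al.\ \cite{koda}, and by Liu and Simeone \cite{ls}. The last work is our starting point. Its Theorems 1 and 2 minimize a bound on the optimality gap under orthogonal multiple access (OMA) and non-orthogonal multiple access (NOMA). Let $\nu_t$ be the largest received amplitude of one sample's gradient at iteration $t$, in units of the noise deviation. The privacy constraint of \cite{ls} reads
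\begin{equation}\label{ls}
2\|\nu\|_2^2\le \mathcal R_{\sf dp}(\epsilon,\delta),\qquad
\mathcal R_{\sf dp}(\epsilon,\delta)\sim\frac{\epsilon^2}{4\ln(1/\delta)}\quad(\delta\to0).
\end{equation}
Privacy is free when full-power transmission satisfies \eqref{ls}. Otherwise, it is optimal to reduce the power and to add no Gaussian noise. Later work treats multi-antenna servers \cite{mimo}, correlated perturbations against eavesdroppers \cite{liao}, and adversaries who see only the final model \cite{liang}. We keep the setting of \cite{ls}, in which the adversary is a single-antenna server that sees every received signal.

\subsection{Differential Privacy for Federated Learning}
The exact privacy of adaptively composed Gaussian mechanisms is known \cite{balle,gdp}. It improves \eqref{ls} only by a factor $1+o(1)$ as $\delta\to0$. Data-independent noise of other shapes offers little in high dimension: see the central limit theorem of \cite{clt} and the asymptotic optimality of Gaussian noise at fixed privacy parameters in \cite{wei}. At $\delta=0$, Gaussian noise gives no guarantee, and the standard alternative is the $K$-norm mechanism \cite{ht}.

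Our construction draws on several earlier ideas. Individual privacy filters \cite{fz} drop samples according to their accumulated gradient norms, and \cite{taylor} studies filtering at the level of realizations. We instead reduce the weight of a sample according to its correlation with hidden artificial noise. The weights come from a penalized optimization, in the spirit of Lipschitz extensions \cite{knrs} and of entropically regularized online learning. Our radial noise is a truncated version of the Gamma scale mixture that represents Euclidean $K$-norm noise. The converse uses group privacy as in \cite{su} and correlation tests as in \cite{trace}.

\subsection{Contributions and Organization}
Consider $K$ devices with at most $n$ samples each, $T$ iterations, and dimension $d\gg K\ln n$.

\noindent$\bullet$ {\bf A larger region of free privacy:} For small $\delta$, the quantity $\mathcal R_{\sf dp}$ in the theorems of \cite{ls} can asymptotically be replaced by $4\mathcal R_{\sf dp}$. It suffices that $\ln(1/\delta)\gg\ln^2n$ for OMA and $\ln(1/\delta)\gg K^2\ln^2n$ for NOMA, whatever $T$ is. For bounded $K$ and $T$, it suffices that $\delta=n^{-\omega(1)}$.

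\noindent$\bullet$ {\bf Power allocation down to pure DP:} One norm of $\nu$ describes the privacy constraint for all such $\delta$, including $\delta=0$. We solve the resulting power allocation problem for time-varying channels.

\noindent$\bullet$ {\bf Converse:} Under the conditions of Theorem~\ref{thm:conv}, no perturbation of vanishing power does better. When $\delta\ge n^{-O(1)}$, none improves on exact Gaussian accounting.

These results are asymptotic, and ``free'' means a loss of a factor $1+o(1)$. We claim no gain at moderate values such as $\delta=10^{-2}$.

Section~\ref{sec:model} gives the model. Sections~\ref{sec:oma} and \ref{sec:noma} treat OMA and NOMA, Section~\ref{sec:conv} gives the converse, and Section~\ref{sec:end} concludes.

\section{Models and Definitions}\label{sec:model}
We consider a sequence of systems with $d\to\infty$. The level $\epsilon>0$ is fixed. All other parameters, including $\delta\in[0,1/2]$, may vary with $d$. We write $\ell=\ln(1/\delta)$, with $\ell=\infty$ for $\delta=0$.

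\subsection{Learning Protocol}
Device $k$ holds a set $\mathcal D_k$ of $D_k$ samples. Put $D_{\sf tot}=\sum_kD_k$ and $n=\max_kD_k\ge3$. With sample losses $f_i$ and a data-independent regularizer $R$, define for $w\in\mathbb R^d$
\[
(\text{Loss functions})\quad F_k(w)=\frac1{D_k}\sum_{i\in\mathcal D_k}f_i(w)+R(w),\qquad F=\sum_k\frac{D_k}{D_{\sf tot}}F_k .
\]
At iteration $t=1,\dots,T$, the server broadcasts $w_t$ without error. It forms a gradient estimate from the uplink signals and sets $w_{t+1}=w_t-\widehat{\nabla F}(w_t)/L$, where $L$ is the smoothness constant.

\subsection{Communication Model}
A \emph{link} is a set of $K_0$ devices that share one block of $d$ channel uses per iteration. OMA has $K$ links with $K_0=1$, and NOMA has one link with $K_0=K$. On a link, the server receives
\[
y_t=\sum_kh_{k,t}x_{k,t}+\sqrt{N_0}\,Z_t,\qquad Z_t\sim\mathcal N(0,I_d),
\]
with independent noise across blocks, gains $h_{k,t}>0$, and power constraints $\E\|x_{k,t}\|^2\le P$. The devices send
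\begin{equation}\label{tx}
(\text{Uncoded transmission})\quad x_{k,t}=\big(c_tD_k\nabla F_k(w_t)+\sqrt{N_0}\,A_{k,t}\big)/h_{k,t},
\end{equation}
where $c_t>0$ is the scaling of the link and $A_{k,t}$ is a perturbation. The gradient estimate is the sum over links of $y_t/(c_tD_{\sf tot})$.

Let $\gamma_t$ bound the sample gradient norms and $G_{k,t}$ the local gradient norms. Removing the known regularizer term and dividing by $\sqrt{N_0}$ gives
\begin{equation}\label{rx}
(\text{Normalized signal})\quad Y_t=\sum_is_{i,t}+A_t+Z_t,\qquad \|s_{i,t}\|\le\nu_t:=\frac{c_t\gamma_t}{\sqrt{N_0}},
\end{equation}
where $s_{i,t}=c_t\nabla f_i(w_t)/\sqrt{N_0}$ and $A_t=\sum_kA_{k,t}$. We call $\nu=(\nu_t)$ the \emph{levels} of the link. Without perturbations, the largest levels allowed by the power constraint are
\begin{equation}\label{full}
(\text{Full power})\quad\bar\nu_t=\gamma_t\sqrt{P/N_0}\ \min_{k\text{ in the link}}\frac{h_{k,t}}{D_kG_{k,t}} .
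\end{equation}

\subsection{Differential Privacy}
The privacy analysis of \cite{ls} uses only the norm bound in \eqref{rx}, and we require the same generality. A \emph{stream} specifies each $s_{i,t}$ as a function of the signals received at earlier iterations, subject to $\|s_{i,t}\|\le\nu_t$. Two streams are \emph{neighbors} if these functions differ for only one index $i$. Replacing one sample produces neighboring streams.

\begin{definition}[Differential Privacy]
A scheme is $(\epsilon,\delta)$-DP if $\Pr(O)\le e^\epsilon\Pr'(O)+\delta$ for every event $O$ determined by the received signals, whenever $\Pr$ and $\Pr'$ arise from neighboring streams.
\end{definition}

\begin{definition}[Weak Perturbation]
A scheme \eqref{tx} is \emph{weak} if $A_{k,t}$ is a function of device $k$'s private randomness and of its sample gradients up to iteration $t$, and $\E\|A_t\|^2=o(d)$ uniformly over streams and iterations. Privacy is \emph{asymptotically free} if some weak $(\epsilon,\delta)$-DP scheme meets the power constraints with $\nu_t=(1-o(1))\bar\nu_t$ uniformly in $t$.
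\end{definition}

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. For $\delta>0$, let $\nu_{\sf G}$ be the solution $\alpha$ of
\begin{equation}\label{gauss}
\Phi\Big(\alpha-\frac\epsilon{2\alpha}\Big)-e^\epsilon\,\Phi\Big(-\alpha-\frac\epsilon{2\alpha}\Big)=\delta ,
\end{equation}
whose left side increases with $\alpha$. By \cite{balle,gdp}, the unperturbed scheme is $(\epsilon,\delta)$-DP if and only if $\|\nu\|_2\le\nu_{\sf G}$. As $\delta\to0$, we have $\nu_{\sf G}\sim\epsilon/\sqrt{8\ell}$.

Our constraint will be $\Lambda_\ell(\nu)\le\epsilon$, where
\begin{equation}\label{norm}
(\text{Privacy norm})\quad\Lambda_\ell(\nu)=\max\Big\{\sqrt d\sum_t\nu_tu_t:\ u\in[0,1]^T,\ \prod_t(1-u_t^2)\ge e^{-2\ell/d}\Big\}.
\end{equation}
Feasible vectors satisfy $d\|u\|_2^2\le2\ell$. Taking $u$ proportional to $\nu$, or constant, gives the lower bounds in
\begin{equation}\label{bounds}
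\sqrt{d(1-e^{-2\ell/d})}\,\|\nu\|_2\le\Lambda_\ell(\nu)\le\sqrt{2\ell}\,\|\nu\|_2,\qquad
\sqrt{d(1-e^{-2\ell/(dT)})}\,\|\nu\|_1\le\Lambda_\ell(\nu)\le\sqrt d\,\|\nu\|_1 .
\end{equation}
Convexity of $-\ln(1-x)$ also gives $\Lambda_{(1+\eta)\ell}\le\sqrt{1+\eta}\,\Lambda_\ell$ for $\eta>0$.

\subsection{Assumptions}
The first three assumptions are those of \cite{ls}.
\begin{assumption}[Smoothness]\label{a1}
The gradient of $F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Polyak--Lojasiewicz Inequality]
The minimum $F^*$ is attained, and $\|\nabla F\|^2\ge2\mu(F-F^*)$ for some $0<\mu<L$.
\end{assumption}
\begin{assumption}[Bounded Gradients]
For every possible sample, $\|\nabla f_i(w_t)\|\le\gamma_t$. Also, $\|\nabla F_k(w_t)\|\le G_{k,t}$. The positive parameters $h_{k,t},\gamma_t,G_{k,t}$ are data-independent and known in advance.
\end{assumption}
\begin{assumption}[Operating Regime]\label{a4}
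The receive SNRs $h_{k,t}^2P/(dN_0)$ are bounded away from zero. With $\cL=K_0\ln n$,
\[
K\ln n=o(d),\qquad \cL\min\{T,\cL\}=o(\ell).
\]
\end{assumption}
The last condition is automatic for $\delta=0$.

\section{Orthogonal Multiple Access}\label{sec:oma}
Gaussian accounting uses sensitivity $2\nu_t$ because a gradient $s$ may be replaced by $-s$. The damaging outputs are those whose noise points unusually far along $s$. Given such an output, even a weak artificial noise is likely to point far along $s$. A device holding $-s$ can detect this and drop that sample. The server is then comparing $s$ with zero. The main difficulty is that the other samples react as well, and their reactions must not leak information at later iterations.

We describe the scheme for one device, keeping $K_0$ general for later use. Fix $\eta\in(0,1)$, and put $\sigma^2=\eta/K_0$ and $g_{i,t}=s_{i,t}/\sigma$. The device generates a vector $v_t$ and uses the perturbation $\sigma v_t-\sum_{i\in\mathcal D_k}s_{i,t}$.

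Consider a group of iterations, relabeled $1,\dots,T'$, and set $g_i(\tau)=g_{i,t}$ for $\tau\in[t-1,t)$. For a continuous path $v(\cdot)$ in $\mathbb R^d$ with $v(0)=0$, let $p_i(\tau)=\int_0^\tau g_i^\T dv$ and $\Gamma_{ij}(\tau)=\int_0^\tau g_i^\T g_j$. Define
\begin{equation}\label{pot}
(\text{Potential})\quad\Psi_\tau(v)=\max_{a\in[0,1]^{D_k}}\Big\{a^\T p(\tau)-\tfrac12a^\T\Gamma(\tau)a-\sum_ir(a_i)\Big\},
\end{equation}
where $r(a)=\theta(1-a)+\rho[a\ln a+(1-a)\ln(1-a)]$ and $\theta,\rho>0$. The maximizer $a(\tau)$ gives the sample weights. Let $\beta^2$ be the sum of $\nu_t^2/\sigma^2$ over the group. There are two modes.

\begin{itemize}
\item \emph{Joint mode.} Take $\theta=\eta$ and $\rho=\theta/(2\ln n)$. Using a private standard Brownian motion $B$, the device solves
\begin{equation}\label{sde}
dv=\sum_ia_i(\tau)g_i(\tau)\,d\tau+dB
\end{equation}
and sets $v_t=v(t)-v(t-1)$. This is a local, causal computation. Put $S=\sup_\tau\sum_i(1-a_i(\tau))$.
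\item \emph{Single mode.} Here $T'=1$, $\theta=4\beta\sqrt{\ln n}$ and $\rho=\beta/\sqrt{\ln n}$. The potential $\Psi_1$ depends only on the endpoint $v=v(1)$. The device draws $v$ from the density proportional to $\exp(\Psi_1(v)-\|v\|^2/2)$. Put $S=\sum_i(1-a_i(1))$.
\end{itemize}
Each iteration in a set $\cT$ uses the single mode, and all the others form one joint group. If $\delta=0$ or $T\le\cL$, then $\cT$ contains all iterations. Otherwise it contains the $\min\{T,\lfloor\ell/d\rfloor\}$ iterations with the largest levels.

Finally, one device per link adds $\sqrt{V_t-1}\,Z_t'$ to its perturbation. Here $Z_t'$ is standard normal, $V_t$ has density proportional to $x^{(d-1)/2}e^{-dx/2}$ on $[1,\infty)$, and all these variables are independent. Write $N_t=Z_t+\sqrt{V_t-1}\,Z_t'$.

\subsection{Differential Privacy Analysis}
The first lemma says that replacing a sample is almost the same as removing part of it.

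\begin{lemma}[Replacement as Partial Removal]\label{lem:key}
Suppose $\sqrt2\beta\le\rho\le1/2$ in the joint mode, and $\beta\le1/2$ in the single mode.

(i) For every stream and $x\ge0$, $\Pr(S>4(1+x)/\theta)\le e^{-x}$. Moreover, $\sigma v_t=\sum_is_{i,t}-b_t+\sigma\xi_t$ with $\|b_t\|\le\nu_tS$. Given the past, $\xi_t$ has mean zero and second moment at most $d$.

(ii) Let $\E,\E'$ correspond to deterministic streams that differ at index $i$. There is a scalar $\alpha(v)\in[0,1]$ such that, for every measurable $\chi\ge0$,
\[
\E\big[\chi\big((v_t-\alpha(v)g_{i,t})_t\big)\mathbf 1\{S\le S_0\}\big]\le e^{\epsilon_0}\,\E'\big[\chi\big((v_t)_t\big)\big].
\]
In the joint mode, $S_0>0$ is arbitrary and $\epsilon_0=2\theta+2\beta^4S_0/\rho^2$. In the single mode, $S_0=\infty$ and $\epsilon_0=11\beta\sqrt{\ln n}$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:key}.

The remaining shift has norm at most $\nu_t$, and it is hidden by $N_t$.

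\begin{lemma}[Effective Noise]\label{lem:noise}
We have $\E V_t=1+O(d^{-1/2})$. The density $\varphi$ of $N_t$ satisfies $\|\nabla\ln\varphi\|\le\sqrt d$ and
\begin{equation}\label{semi}
\ln\varphi(z)-\ln\varphi(z+h)\le-h^\T\nabla\ln\varphi(z)+\|h\|^2/2 .
\end{equation}
If $s_t$ is determined by the past and $\|s_t\|\le\nu_t$, then for $0<\ell'<\infty$,
\[
\Pr\Big(-\sum_ts_t^\T\nabla\ln\varphi(N_t)>\Lambda_{\ell'}(\nu)\Big)\le e^{-\ell'(d-1)/d}.
\]
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:noise}.

\begin{lemma}[Differential Privacy Guarantees]\label{lem:dp}
Under Assumption~\ref{a4}, fix $\eta$ and suppose $\Lambda_\ell(\nu)\le\epsilon$. For all large $d$, the scheme is $(\epsilon',\delta)$-DP for the samples of the link, with
\[
\epsilon'=\sqrt{1+\eta}\,\Lambda_\ell(\nu)+2\eta+o(1)
\]
uniformly in $\nu$.
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:dp}.

\subsection{Convergence Analysis}
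\begin{lemma}[Optimality Gap Bound]\label{lem:gap}
Under Assumptions~\ref{a1}--\ref{a4}, fix $\eta$ and suppose $\Lambda_\ell(\nu)\le\epsilon$ on each link. Then $\E\|A_{k,t}\|^2$ and $\E\|A_t\|^2$ are at most $(\eta+o(1))d$ for every stream, and
\begin{equation}\label{gap}
\E F(w_{T+1})-F^*\le\Big(1-\frac\mu L\Big)^T[F(w_1)-F^*]+\frac{(1+\eta+o(1))\,d}{2LD_{\sf tot}^2}\sum_{\rm links}\sum_{t=1}^T\Big(1-\frac\mu L\Big)^{T-t}\frac{\gamma_t^2}{\nu_t^2}.
\end{equation}
\end{lemma}
\noindent\emph{Proof:} See Appendix~\ref{app:gap}.

Apart from the factor $1+\eta+o(1)$, this is the bound minimized in \cite{ls}.

\subsection{Optimization}
Put $\omega_t=(1-\mu/L)^{-t}\gamma_t^2$. Each link solves
\begin{equation}\label{opt}
\min_\nu\ \sum_t\omega_t/\nu_t^2\qquad{\rm s.t.}\quad\Lambda_\ell(\nu)\le\epsilon,\quad0<\nu_t\le\bar\nu_t\ \ \forall t.
\end{equation}
Let $\mathsf u(x)=2x/(1+\sqrt{1+4x^2})$, which solves $u/(1-u^2)=x$.

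\begin{theorem}\label{thm:oma}
Under Assumptions~\ref{a1}--\ref{a4} with $K_0=1$, let $\nu$ solve \eqref{opt} on each link. There is a weak $(\epsilon,\delta)$-DP OMA scheme with levels $(1-o(1))\nu$ that meets the power constraints and satisfies \eqref{gap} with $\eta=o(1)$. The solution of \eqref{opt} is as follows.
\begin{itemize}
\item If $\Lambda_\ell(\bar\nu)\le\epsilon$, then $\nu=\bar\nu$, and privacy is asymptotically free.
\item Otherwise, $\nu_t=\min\{\bar\nu_t,\nu_t^\circ\}$. For $\delta>0$, the number $\nu_t^\circ$ is the positive root of
\[
(\nu_t^\circ)^3\,\mathsf u(\lambda\nu_t^\circ)=\zeta\omega_t,
\]
where $\lambda,\zeta>0$ are such that $u_t=\mathsf u(\lambda\nu_t)$ satisfies $\prod_t(1-u_t^2)=\delta^{2/d}$ and $\sqrt d\sum_t\nu_tu_t=\epsilon$. For $\delta=0$, we have $\nu_t^\circ=(\zeta\omega_t)^{1/3}$, with $\zeta$ such that $\sqrt d\sum_t\nu_t=\epsilon$.
\end{itemize}
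\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:gap}.

By \eqref{bounds}, the privacy constraint in \eqref{opt} holds whenever $\|\nu\|_2^2\le\epsilon^2/(2\ell)$. This is asymptotically four times the budget given by either \eqref{ls} or \eqref{gauss}. The SNR threshold therefore rises by at least $6$ dB. When the power constraints are inactive, the noise term of the gap bound falls by a factor of at least $4-o(1)$.

At $\delta=0$, the constraint is $\sqrt d\,\|\nu\|_1\le\epsilon$. For comparison, Euclidean $K$-norm noise with the same variance as the channel noise requires $2\sqrt{d+1}\,\|\nu\|_1\le\epsilon$.

\section{Non-orthogonal Multiple Access}\label{sec:noma}
Under NOMA, each device runs the same scheme on its own samples with $\sigma^2=\eta/K$. The devices share no randomness and exchange no messages. Lemmas~\ref{lem:dp} and \ref{lem:gap} are proved for both values of $K_0$.

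\begin{theorem}\label{thm:noma}
Under Assumptions~\ref{a1}--\ref{a4} with $K_0=K$, all conclusions of Theorem~\ref{thm:oma} hold for NOMA, with the minimum in \eqref{full} taken over all devices.
\end{theorem}
\noindent\emph{Proof:} See Appendix~\ref{app:gap}.

As an example, let $h,D,G,\gamma$ be constant across devices and iterations. By symmetry and convexity, a constant $u$ attains the maximum in \eqref{norm}. The condition $\Lambda_\ell(\bar\nu)\le\epsilon$ becomes
\[
\frac{h^2P}{dN_0}\le\Big(\frac{\epsilon DG}{\gamma\,dT}\Big)^2\frac1{1-\delta^{2/(dT)}} .
\]
With $x=2\ell/(dT)$, this is asymptotically $4x/(1-e^{-x})$ times the threshold of \cite{ls}. The factor tends to $4$ as $x\to0$ and is unbounded as $x\to\infty$.

\section{Converse Results}\label{sec:conv}
\begin{theorem}\label{thm:conv}
Suppose $\ln n=o(d)$ and $n\ge(dT)^{1+c}$ for a fixed $c>0$. Consider any weak $(\epsilon,\delta)$-DP scheme with levels $\nu$, on a link containing a device with $n$ samples.
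\begin{itemize}
\item[(a)] If $\ln n=o(\ell)$ and $\min\{T,\ \ell/d,\ \max_t\nu_t/\min_t\nu_t\}=O(1)$, then $\Lambda_\ell(\nu)\le(1+o(1))\epsilon$.
\item[(b)] If $\ell=O(\ln n)$, then $\|\nu\|_2\le(1+o(1))\nu_{\sf G}$.
\end{itemize}
\end{theorem}
\noindent\emph{Proof:} See Appendices~\ref{app:a} and \ref{app:b}.

Under the conditions of (a), problem \eqref{opt} thus has the asymptotically correct privacy constraint for weak schemes. Combining the three theorems with \eqref{gauss} gives the following characterization.

\begin{corollary}[Exact Threshold]
Let $K$ and $T$ be bounded, let the receive SNRs be bounded away from zero, and let every device hold $n$ samples, where $d^{1+c}\le n=e^{o(d)}$. Under OMA or NOMA, privacy is asymptotically free if and only if, on each link,
\[
\begin{cases}\|\bar\nu\|_2\le(1+o(1))\,\nu_{\sf G},&\text{when }\delta\ge n^{-O(1)},\\ \Lambda_\ell(\bar\nu)\le(1+o(1))\,\epsilon,&\text{when }0\le\delta\le n^{-\omega(1)}.\end{cases}
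\]
\end{corollary}

\section{Conclusions}\label{sec:end}
For small $\delta$, sample-dependent perturbations of vanishing power raise the SNR threshold for free privacy by at least $6$ dB, and they extend free privacy to $\delta=0$. The threshold is exact for weak schemes under the conditions of Theorem~\ref{thm:conv}.

The converse concerns schemes that are private for all bounded streams. It does not cover coded transmission, strong perturbations, or direct use of channel feedback, and it is not a lower bound on the learning error. When $K$ or $T$ grows, a window of values of $\delta$ remains between Assumption~\ref{a4} and Theorem~\ref{thm:conv}(b). Closing this window and finding an efficient discretization of \eqref{sde} are open problems.

\appendix
\subsection{Proof of Lemma~\ref{lem:key}}\label{app:key}
The objective in \eqref{pot} is strongly concave, and its maximizer is interior and smooth in $(p,\Gamma)$. With $q=p-\Gamma a$, the optimality condition is
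\begin{equation}\label{foc}
\ln\frac{a_j}{1-a_j}=\frac{q_j+\theta}\rho .
\end{equation}
Let $\Omega$ be diagonal with entries $\Omega_j=a_j(1-a_j)/\rho\le1/(4\rho)$. By \eqref{foc}, $\ln\Omega_j$ is $1/\rho$-Lipschitz in $q_j$, and
\[
H:=\partial a/\partial p=(\Gamma+\Omega^{-1})^{-1}\preceq\Omega .
\]
The drift in \eqref{sde} is thus bounded and Lipschitz in $p$, so \eqref{sde} has a unique strong solution. We also have $r(0)=\theta$, $r(1)=0$ and $-r\le\rho e^{-\theta/\rho}\le\rho$.

\emph{1) Change of variables.} Fix deterministic neighbors with differing functions $g_i,g_i'$, and let $I$ be the set of the device's other indices. Write $\Psi,\Psi',\Psi^I$ for the terminal potentials of the two streams and of $I$ alone. Norms of functions are $L^2$ norms, so $\|g_j\|\le\beta$. Set
\[
\alpha=a_i(T'),\qquad v'(\tau)=v(\tau)-\alpha\int_0^\tau g_i .
\]
Maximizing over the weights in $I$ gives
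\begin{equation}\label{ident}
\Psi(v)=\alpha p_i-\tfrac12\alpha^2\|g_i\|^2+\Psi^I(v')-r(\alpha).
\end{equation}
Giving zero weight to $g_i'$ shows that $\Psi^I(v')\le\Psi'(v')+\theta$.

If $g_i\ne0$, then under Wiener measure the coordinate $z=p_i/\|g_i\|$ is standard normal and independent of the rest of the path. The map $v\mapsto v'$ changes only this coordinate, to $z'=z-\alpha\|g_i\|$. Moreover,
\begin{equation}\label{jac}
\frac{dz'}{dz}=1-(H\Gamma)_{ii}=\frac{H_{ii}}{\Omega_i}\ge\frac1{1+\beta^2\Omega_i},
\end{equation}
because $H_{ii}\ge1/(H^{-1})_{ii}$. Hence the map is a bijection. The first two terms of \eqref{ident} turn the normal density of $z$ into that of $z'$. Writing $\E_{\sf W}$ for Wiener expectation, we obtain for every functional $\chi\ge0$
\begin{equation}\label{cov}
\E_{\sf W}[e^{\Psi(v)}\chi(v')]\le e^{\theta+\rho+\beta^2/(4\rho)}\,\E_{\sf W}[e^{\Psi'(v)}\chi(v)].
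\end{equation}
If $g_i=0$, then $v'=v$ and \eqref{cov} is immediate.

\emph{2) Joint mode, part (ii).} Put $m=\sum_ja_jg_j$. It\^o's formula gives
\begin{equation}\label{ito}
d\Psi_\tau=m^\T dv-\tfrac12\|m\|^2d\tau+dC_\tau,\qquad C_\tau=\tfrac12\int_0^\tau\tr(H\dot\Gamma)\le\frac{\beta^2S}{2\rho},
\end{equation}
where the bound uses $H\preceq\Omega$. By Girsanov's theorem, the law of \eqref{sde} has Wiener density $\exp(\Psi-\Psi_0-C)$, with $C=C_{T'}$. The constant $\Psi_0$ is the same for both neighbors. It remains to compare $C'(v')$ with $C(v)$.

Fix $\tau$, and use primes for the second stream evaluated at $v'$. For $j\in I$,
\[
q_j'-q_j=\la g_j,h-\bar h\ra_{L^2[0,\tau]},\qquad h=(a_i-\alpha)g_i-a_i'g_i',\qquad\bar h=\sum_{l\in I}(a_l'-a_l)g_l .
\]
By \eqref{foc}, each weight increases with its $q_j$, so $\la\bar h,h-\bar h\ra\ge0$. Thus $\|h-\bar h\|\le\|h\|\le2\beta$. It follows that $\Omega_j'\le e^\kappa\Omega_j$ for $j\in I$, where $\kappa=2\beta^2/\rho\le1/2$.

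Let $H_I=(\Gamma_{II}+\Omega_I^{-1})^{-1}$, and define $H_I'$ likewise. Then $H_I'\preceq e^\kappa H_I$. Block inversion gives $\tr(H_I\dot\Gamma_{II})\le\tr(H\dot\Gamma)$ and
\[
\tr(H'\dot\Gamma')=\tr(H_I'\dot\Gamma_{II})+H_{ii}'\Big\|g_i'(\tau)-\sum_{j\in I}k_jg_j(\tau)\Big\|^2,\qquad k=H_I'\Gamma_{Ii}' .
\]
Since $\Gamma'\succeq0$, a Schur complement gives $k^\T(H_I')^{-1}k\le\Gamma_{ii}'\le\beta^2$. By Cauchy--Schwarz, $\|\sum_jk_jg_j(\tau)\|^2\le\beta^2\tr(H_I'\dot\Gamma_{II})$. Using $H_{ii}'\le1/(4\rho)$, we get
\[
\tr(H'\dot\Gamma')\le(1+\kappa/4)e^\kappa\tr(H\dot\Gamma)+\|g_i'(\tau)\|^2/(2\rho).
\]
Now $(1+\kappa/4)e^\kappa\le1+2\kappa$. Integration and \eqref{ito} yield
\[
C'(v')\le C(v)+2\beta^4S/\rho^2+\beta^2/(4\rho).
\]
Apply \eqref{cov} to $\chi e^{-C'}$. Part (ii) follows because $\theta+\rho+\beta^2/(2\rho)\le2\theta$.

\emph{3) Joint mode, part (i).} The stream may now be adaptive, and \eqref{ito} still holds. Use tildes for quantities computed on the same path with $\theta/2$ in place of $\theta$ and the same $\rho$. At a fixed time, let $\Sigma(\vartheta)=\sum_j(1-a_j)$ at parameter $\vartheta$. Then $\partial_\vartheta\Psi=-\Sigma$ and $\Sigma'=-\mathbf 1^\T H\mathbf 1\in[-\Sigma/\rho,0]$. Since $\theta/(2\rho)=\ln n$,
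\[
X_\tau:=\tilde\Psi_\tau-\Psi_\tau=\int_{\theta/2}^\theta\Sigma(\vartheta)\,d\vartheta\ge\max\Big\{\frac\theta2\Sigma(\theta),\ \frac\rho2\Sigma(\theta/2)\Big\}.
\]
Let $X^*=\sup_\tau X_\tau\le n\theta/2$. Then $S\le2X^*/\theta$, and \eqref{ito} gives $\tilde C_\tau\le\beta^2X^*/\rho^2\le X^*/2$. Also $X_0\le n\rho e^{-\theta/(2\rho)}\le1$.

By \eqref{ito}, the process $\exp(X_\tau-X_0-\tilde C_\tau+C_\tau)$ is the stochastic exponential of $\int(\tilde m-m)^\T dB$. By the maximal inequality, with probability at least $1-e^{-x}$ it never exceeds $e^x$. On this event $X^*\le1+x+X^*/2$, which proves the tail bound. The decomposition of $\sigma v_t$ follows from \eqref{sde} with $\xi_t=B(t)-B(t-1)$.

\emph{4) Single mode.} Condition on the past, and let $M=\E_{\sf W}e^\Psi$ be the normalizing constant. Taking $\chi=1$ in \eqref{cov}, with the neighbors exchanged, bounds $M'/M$. Part (ii) then holds with exponent $2(\theta+\rho+\beta^2/(4\rho))\le11\beta\sqrt{\ln n}$.

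Let $\pi$ be the sampling density, and put $\xi(v)=-\nabla\ln\pi(v)=v-\sum_ja_jg_j$. Since $\Psi$ is convex, $\pi(v+h)\ge\pi(v)\exp(-h^\T\xi-\|h\|^2/2)$. Integrating gives
\begin{equation}\label{subg}
\E e^{-h^\T\xi}\le e^{\|h\|^2/2}\quad\text{for all }h.
\end{equation}
Hence $\E\xi=0$ and $\E\|\xi\|^2\le d$, which gives the decomposition.

For the tail bound, note that \eqref{ident}, \eqref{jac} and \eqref{subg} hold for every index set and every value $\vartheta$ of the parameter $\theta$. We have $q_i=g_i^\T\xi^I(v')$ and $\Omega_i\le e^{-(q_i+\vartheta)/\rho}/\rho$. Changing variables to $v'$ and applying \eqref{subg} to the set $I$ gives
\[
\ln\frac{M^{I\cup\{i\}}}{M^I}\le e^{-\vartheta/\rho}\Big(\rho+\frac{\beta^2}\rho e^{\beta^2/(2\rho^2)}\Big).
\]
Add the samples one at a time, with $\vartheta=\theta/2$. This gives $\ln\tilde M\le(\rho+\beta\sqrt{n\ln n})/n\le2\beta\le1$. Taking $a=\mathbf 1$ in \eqref{pot} shows $M\ge1$. Finally, $\tilde\Psi\ge\Psi+\theta S/2$, so $\E e^{\theta S/2}\le\tilde M/M\le e$. Markov's inequality completes the proof.\hfill$\Box$

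\subsection{Proof of Lemma~\ref{lem:noise}}\label{app:noise}
The variable $V_t$ is $\chi^2_{d+1}/d$ conditioned to exceed one, an event whose probability tends to $1/2$. This gives its mean. The density $\varphi$ is a convolution with the standard normal density, so $\ln\varphi(z)+\|z\|^2/2$ is convex. This gives \eqref{semi}.

At $\|z\|=r$, we have $\|\nabla\ln\varphi(z)\|=\E[r/V_t\mid N_t=z]$. The conditional density of $V_t$ is proportional to $x^{-1/2}e^{-r^2/(2x)-dx/2}$ on $[1,\infty)$. The substitution $y=\sqrt d\sqrt x+r/\sqrt x$ gives
\[
\int_1^\infty\Big(\sqrt d-\frac rx\Big)x^{-1/2}e^{-r^2/(2x)-dx/2}\,{\rm d}x=2e^{r\sqrt d}\int_{\sqrt d+r}^\infty e^{-y^2/2}\,{\rm d}y\ge0 .
\]
Thus $\|\nabla\ln\varphi\|\le\sqrt d$.

Let $U$ be a coordinate of a uniform unit vector, with density proportional to $(1-u^2)^{(d-3)/2}$. Let $\E_x$ denote expectation after tilting by $e^{xU}$, for $x\ge0$, and put $m=\E_xU$. Integration by parts gives $(d-1)m=x\E_x(1-U^2)\le x(1-m^2)$. Hence $m\le\mathsf u(x/(d-1))$. Integrating in $x$,
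\begin{equation}\label{mgf}
\ln\E e^{xU}\le\max_{0\le u<1}\Big\{xu+\frac{d-1}2\ln(1-u^2)\Big\}.
\end{equation}
Given the past, $-s_t^\T\nabla\ln\varphi(N_t)$ is distributed as $U$ times an independent factor in $[0,\sqrt d\,\nu_t]$. Choose $\lambda>0$ so that the maximizers $u_t$ in \eqref{mgf} at $x=\lambda\sqrt d\,\nu_t$ satisfy $\prod_t(1-u_t^2)=e^{-2\ell'/d}$. The log moment generating function of the sum at $\lambda$ is then at most $\lambda\Lambda_{\ell'}(\nu)-\ell'(d-1)/d$. Apply Markov's inequality.\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}
\emph{1) Parameters.} By \eqref{bounds}, $\|\nu\|_2=o(1)$. We claim that
\begin{equation}\label{split}
\sqrt{\cL}\sum_{t\in\cT}\nu_t=o(1),\qquad\text{and, if }\delta>0,\quad|\cT|=o(\ell),\quad\sum_{t\notin\cT}\nu_t^2\le2\epsilon^2/\ell .
\end{equation}
If $\delta=0$ or $T\le\cL$, this follows from \eqref{bounds} and $\cL=o(\min\{d,\ell/T\})$. Otherwise $|\cT|\le\ell/d$. Taking $u_t=\sqrt{1-e^{-2}}$ on $\cT$ and zero elsewhere shows $\sum_\cT\nu_t=O(d^{-1/2})$. If some iterations remain, let $\nu'$ be $\nu$ capped at the largest level outside $\cT$. More than $\ell/d$ entries of $\nu'$ equal the cap. Thus $u=\sqrt{\ell/(2d)}\,\nu'/\|\nu'\|_2$ has $u_t^2\le1/2$ and is feasible in \eqref{norm}. This gives $\sqrt{\ell/2}\,\|\nu'\|_2\le\epsilon$ and proves \eqref{split}.

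By \eqref{split}, Lemma~\ref{lem:key} applies to the single iterations for large $d$, and their exponents sum to $o(1)$. If the joint group is nonempty, then $\cL^2=o(\ell)$ and $\beta^2=O(K_0/\ell)$. Hence $\beta/\rho\to0$, and the lemma applies to it as well. Take $S_0=4(1+\ell+\ln2)/\theta$. Then $\Pr(S>S_0)\le\delta/2$, and the exponent is $2\eta+O(\cL^2/\ell)$. The sum of all exponents is therefore $\epsilon_1\le2\eta+o(1)$.

\emph{2) A good event.} Let the streams differ at $i$, and work under the first stream. Let $\mathcal A$ be the set of vectors in $[0,1]^T$ that are constant outside $\cT$. Put $\epsilon_2=\Lambda_{(1+\eta)\ell}(\nu)+\|\nu\|_2^2/2$. Let $\mathcal E$ be the event that $S\le S_0$ in the affected device's joint group, if there is one, and that
\[
\prod_t\varphi(N_t)\le e^{\epsilon_2}\prod_t\varphi(N_t+\alpha_ts_{i,t})\qquad\text{for all }(\alpha_t)\in\mathcal A .
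\]
By \eqref{semi}, it suffices for the latter that $-\sum_t\alpha_ts_{i,t}^\T\nabla\ln\varphi(N_t)\le\Lambda_{(1+\eta)\ell}(\nu)$ at the vertices of $\mathcal A$. For $\delta>0$ and large $d$, Lemma~\ref{lem:noise} gives
\[
\Pr(\mathcal E^c)\le\delta/2+2^{|\cT|+1}e^{-(1+\eta)\ell(d-1)/d}\le\delta .
\]
For $\delta=0$, the bound $\|\nabla\ln\varphi\|\le\sqrt d$ shows that $\mathcal E$ always holds.

\emph{3) Adaptive composition.} Condition on all randomness except the $N_t$ of the affected link and the randomness that generates the affected device's $v$. The other devices' contributions $o_t$ to this link, and all signals on other links, become causal functions of the link's output $Y$. These functions are the same under both streams.

For a fixed value of $Y$, all gradients are deterministic. Let $\mathsf P_Y$ be the law of $v$ for these deterministic gradients. It is a product over the groups. Multiplying the transition kernels of successive iterations shows that the joint law of $(Y,v)$ is
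\[
\prod_t\varphi(Y_t-o_t-\sigma v_t)\ \mathsf P_Y(dv)\,dY .
\]
Let $v_t'=v_t-\alpha_tg_{i,t}$ be given by Lemma~\ref{lem:key}(ii) in each group. Then $(\alpha_t)\in\mathcal A$, and $Y_t-o_t-\sigma v_t'=N_t+\alpha_ts_{i,t}$. Consequently
\begin{align*}
\Pr(O\cap\mathcal E)&\le e^{\epsilon_2}\int_O\int\mathbf 1\{S\le S_0\}\prod_t\varphi(Y_t-o_t-\sigma v_t')\,\mathsf P_Y(dv)\,dY\\
&\le e^{\epsilon_1+\epsilon_2}\int_O\int\prod_t\varphi(Y_t-o_t-\sigma v_t)\,\mathsf P_Y'(dv)\,dY=e^{\epsilon_1+\epsilon_2}\,{\Pr}'(O).
\end{align*}
Remove the conditioning and add $\Pr(\mathcal E^c)$.\hfill$\Box$

\subsection{Proofs of Lemma~\ref{lem:gap} and Theorems~\ref{thm:oma} and \ref{thm:noma}}\label{app:gap}
Lemma~\ref{lem:key}(i) gives $\E S^2\le80/\theta^2$, so $\E\|b_t\|^2\le80\nu_t^2/\theta^2$. This equals $5\sigma^2/\ln n$ in the single mode and is $O(1/\ell)$ in the joint mode. For large $d$, it is at most $5/K_0$ in both.

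The terms $\sigma\xi_t$ of different devices, the terms $\sqrt{V_t-1}\,Z_t'$ and the channel noises are centered and independent given the past. The artificial ones have total second moment at most $\eta d+O(\sqrt d)$ per link. The sum of the terms $b_t$ on a link has second moment at most $5K_0=o(d)$. Minkowski's inequality gives the bounds on the perturbations.

Across OMA links, Cauchy--Schwarz gives $\E\|\sum b_t/c_t\|^2\le5K\sum c_t^{-2}$. Under either protocol, the error $e_t$ of the gradient estimate therefore satisfies
\[
\E\|e_t\|^2\le(1+\eta+o(1))\frac d{D_{\sf tot}^2}\sum_{\rm links}\frac{\gamma_t^2}{\nu_t^2}.
\]
As in \cite{fs}, smoothness gives $F(w_{t+1})\le F(w_t)-\|\nabla F(w_t)\|^2/(2L)+\|e_t\|^2/(2L)$, with no need for unbiasedness. The Polyak--Lojasiewicz inequality and induction give \eqref{gap}.

For the theorems, fix a small $\eta$ and run the scheme at levels $(1-\eta^{1/3})\nu$. By Lemma~\ref{lem:dp}, it is $(\epsilon,\delta)$-DP for large $d$. By \eqref{tx}, Lemma~\ref{lem:gap} and the lower bound on the SNR,
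\[
(\E\|x_{k,t}\|^2)^{1/2}\le\sqrt P\,\big(1-\eta^{1/3}+O(\sqrt\eta)\big)\le\sqrt P .
\]
Letting $\eta\to0$ sufficiently slowly proves achievability.

Problem \eqref{opt} is convex and strictly feasible, and its objective decreases in every coordinate. If $\bar\nu$ is feasible, it is optimal. Otherwise the privacy constraint has a positive multiplier. For $\nu>0$, the maximizer in \eqref{norm} is unique. It is $u_t=\mathsf u(\lambda\nu_t)$ with an active constraint if $\delta>0$, and $u_t=1$ if $\delta=0$. Hence $\nabla\Lambda_\ell=\sqrt d\,u$. The Karush--Kuhn--Tucker conditions read $\nu_t^3u_t\le\zeta\omega_t$, with equality unless $\nu_t=\bar\nu_t$. For fixed $\lambda$, the left side increases with $\nu_t$, which gives the stated solution.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:conv}(a)}\label{app:a}
In both parts of the theorem we use streams drawn in advance, so $A$ is independent of $Z$. Samples that are not mentioned have zero gradients. Write $\E\|A_t\|^2\le\eta d$, where $0<\eta=o(1)$. Since shorter gradients are admissible, we may scale $\nu$ down.

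Suppose, along a subsequence, that $\Lambda_\ell(\nu)=\epsilon'>\epsilon$. Then $\|\nu\|_2=o(1)$ by \eqref{bounds}. Let $u^*$ be the maximizer in \eqref{norm}. Fix a small $\zeta>0$ and put
\[
u=(1-\zeta)u^*,\qquad N=d\|u\|_2^2,\qquad k=\lceil\zeta^3N\rceil,\qquad J=\lfloor n/k\rfloor .
\]
We have $N\le\min\{dT,2\ell\}$. Either some $(u_t^*)^2\ge1/2$, or the active constraint gives $d\|u^*\|_2^2\ge\ell$. Thus $N=\Omega(\min\{d,\ell\})$ and $\ln(dT)=o(k)$. Furthermore, for a constant $C_0$ independent of $\zeta$,
\begin{equation}\label{range}
N\sum_tu_t^2\nu_t^2\le C_0 .
\end{equation}
Indeed, $\|u\|_2^2\sum_tu_t^2\nu_t^2$ is at most $(\sum_tu_t\nu_t)^2$ times each of $T$, $2\ell/d$ and $(\max_t\nu_t/\min_t\nu_t)^2$.

\emph{1) The stream.} Draw independent standard normal vectors $W_{j,t}$, $j\le J$. Cluster $j$ consists of $k$ samples, each equal at iteration $t$ to the projection of $(1-\zeta)\nu_tW_{j,t}/\sqrt d$ onto the ball of radius $\nu_t$. The total projection error has second moment $n^2e^{-\Omega(d)}=o(1)$, and we absorb it into $A_t$. Then
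\[
Y_t=\alpha_t\sum_jW_{j,t}+A_t+Z_t,\qquad\alpha_t=(1-\zeta)k\nu_t/\sqrt d .
\]
Since $|\E\la A_t,\sum_jW_{j,t}\ra|\le d\sqrt{\eta J}$, some cluster, with vectors $W=(W_t)$, satisfies
\begin{equation}\label{corr}
\sum_tu_t\E\la A_t,W_t\ra\ge-\sqrt{\eta\,dTN/J}=-o(k).
\end{equation}
Let $Y^\circ$ be $Y$ minus the terms $\alpha_tW_{j,t}$ of the other clusters. Thus $Y_t^\circ=Z_t+B_t$, where $B_t=\alpha_tW_t+A_t$.

\emph{2) The test.} Define
\[
\cM(W,y)=\prod_t(1-u_t^2)^{-d/2}\exp\Big(\frac{\|W_t\|^2}2-\frac{\|W_t-u_ty_t\|^2}{2(1-u_t^2)}\Big).
\]
If the chosen cluster is replaced by zeros, then $Y^\circ$ is independent of $W$ and $\E\cM(W,Y^\circ)=1$. Changing $k$ samples gives $(k\epsilon,ke^{k\epsilon}\delta)$-DP. Hence, for the original stream,
\begin{equation}\label{group}
\E\min\{\cM(W,Y^\circ),1/\delta\}\le(1+k)e^{k\epsilon}.
\end{equation}

\emph{3) A lower bound.} Let $\tilde{\mathsf P}$ have density $\cM(W,Z)$ with respect to the original law. Under $\tilde{\mathsf P}$, the law of $(W,A)$ is unchanged, and $Z_t=u_tW_t+\sqrt{1-u_t^2}\,Z_t'$ with independent standard normal $Z_t'$. Put $\Delta=\ln\cM(W,Y^\circ)-\ln\cM(W,Z)$. Expanding the square and using \eqref{range}, \eqref{corr} and $1-u_t^2\ge\zeta$,
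\[
\tilde\E\Delta=\sum_t\Big[u_t\E\la W_t,B_t\ra-\frac{u_t^2\,\E\|B_t\|^2}{2(1-u_t^2)}\Big]\ge k\big[(1-\zeta)^2\epsilon'-2C_0\zeta^2-o(1)\big].
\]
For small $\zeta$ and large $d$, this exceeds $\Delta_0+1$, where $\Delta_0=k(\epsilon+\epsilon')/2$. Also $2\Delta\le\sum_t\|W_t-u_tZ_t\|^2/(1-u_t^2)$, which is $\chi^2_{dT}$ under $\tilde{\mathsf P}$. Cauchy--Schwarz therefore gives $\tilde{\mathsf P}(\Delta\ge\Delta_0)\ge(dT)^{-2}$.

Suppose $\delta>0$. Under $\tilde{\mathsf P}$, the mean of $\ln\cM(W,Z)$ is $-\frac d2\sum_t\ln(1-u_t^2)\le(1-\zeta)\ell$. After centering, each coordinate independently contributes $u_t$ times a product of two independent standard normals. The centered log moment generating function at $\lambda\le1/2$ is thus at most $\lambda^2N\le2\lambda^2\ell$. For small $\zeta$ we have $\Delta_0\le\zeta\ell/2$. Taking $\lambda=\zeta/8$ gives
\[
\tilde{\mathsf P}\big(\ln\cM(W,Z)>\ell-\Delta_0\big)\le e^{-\zeta^2\ell/32}=o((dT)^{-2}).
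\]
For $\delta=0$, this event is empty. The left side of \eqref{group} equals $\tilde\E\min\{e^\Delta,e^\ell/\cM(W,Z)\}$, so it is at least $e^{\Delta_0}/(2d^2T^2)$. This contradicts \eqref{group}, because $\ln(dT)=o(k)$.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:conv}(b)}\label{app:b}
Suppose, after scaling and passing to a subsequence, that $\alpha:=\|\nu\|_2=(1+\zeta_0)\nu_{\sf G}$ for a fixed $\zeta_0>0$, and that $\delta$ converges. Then $\alpha$ is bounded.

\emph{1) The stream.} Let $e_1,\dots,e_n$ be independent unit vectors in $\mathbb R^{dT}$ whose blocks are independent and uniform on the spheres of radii $\nu_t/\alpha$. Give sample $i$ the gradients $\alpha e_i$. Split $Z=\sqrt\eta\,Z'+\sqrt{1-\eta}\,Z''$ into independent normal parts, and put $A'=A+\sqrt\eta\,Z'$. Independence and the Gaussian capacity bound give
\[
\sum_iI(e_i;A')\le I(A;A')\le\tfrac12dT\ln2 .
\]
By Pinsker's inequality, for some $e=e_i$, the law of $(e,A')$ is within total variation $n^{-c'}$ of the product of its marginals, where $c'=c/(2+2c)$.

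Define $\|y\|_*^2=\sum_t\nu_t^2\|y_t\|^2/(d\alpha^2)\le\|y\|^2/d$. For fixed $y$, the variable $\la y,e\ra$ is symmetric and sub-Gaussian with variance proxy $\|y\|_*^2$. Since $\E\|A'\|_*^2\le2\eta$, we have $\la A',e\ra\to0$ in probability under the product law, and hence under the true law.

Let $Y^\circ=Y-\alpha\sum_{j\ne i}e_j$. We compare the three neighboring streams in which sample $i$ equals $\alpha e$, $-\alpha e$ or $0$. In the first two, $\la Y^\circ,e\ra\mp\alpha$ is asymptotically standard normal. If $\delta$ has a positive limit, the event $\la Y^\circ,e\ra\ge\epsilon/(2\alpha)$ contradicts \eqref{gauss}. We may therefore assume $\delta\to0$. Put $b=\sqrt{2\ell}=o(\sqrt d)$.

\emph{2) Tails.} Let $X=A'+\sqrt{1-\eta}\,Z''$, and let $\Pi$ project orthogonally to $e$. Choose $\tau_d\to1$ so that $\|\Pi X\|_*\le\tau_d$ with probability tending to one under the product law. Define
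\[
Q_\pm(x)=\Pr\big(\pm\la X,e\ra\ge x,\ \|\Pi X\|_*\le\tau_d\big)
\]
under the true law, and let $Q_0(x)$ be the same probability under the product law.

If $\la y,e\ra\ge x>0$ and $\|\Pi y\|_*\le\tau_d$, then $\la y,e\ra/\|y\|_*\ge x/(\tau_d+x/\sqrt d)$. For $y$ independent of $e$ and $x\le2b$, this event thus has probability at most $e^{-x^2/2+o(\ell)}$.

Given $(e,A')$, the variable $\la Z'',e\ra$ is standard normal and independent of $\Pi X$. Hence each of the three tails has the form
\begin{equation}\label{mix}
Q_\bullet(x)=\int\bar\Phi\Big(\frac{x-z}{\sqrt{1-\eta}}\Big)\,m_\bullet(dz),
\end{equation}
where the sub-probability measures satisfy $|m_\pm-m_0|(\mathbb R)\le2n^{-c'}$ and $m_0([0,\infty))\ge1/2-o(1)$. Together with the preceding upper bound, this gives
\begin{equation}\label{q0}
Q_0(x)=e^{-x^2/2+o(\ell)}\qquad\text{uniformly on }[b/2,b].
\end{equation}
The event $\{\la Y^\circ,e\ra\ge x,\ \|\Pi Y^\circ\|_*\le\tau_d\}$ has probabilities $Q_+(x-\alpha)$ and $Q_-(x+\alpha)$ under the first two streams. Under the third, $Y^\circ$ is independent of $e$. Therefore DP gives
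\begin{equation}\label{three}
Q_\pm(b)\le e^{-\ell+o(\ell)},\qquad Q_+(x-\alpha)\le e^\epsilon Q_-(x+\alpha)+\delta .
\end{equation}

\emph{3) Comparison.} Fix a small $\zeta>0$, and let $x\in[b/2,(1-\zeta)b]$. To bound $|Q_\pm(x)-Q_0(x)|$, split the integral \eqref{mix} at $z_0=\zeta'b$, where $0<\zeta'<1/4$.

The part $z\le z_0$ contributes at most $2n^{-c'}e^{-x^2/2+2\zeta'\ell}$. Since $\ell=O(\ln n)$, this is $o(Q_0(x))$ for a sufficiently small fixed $\zeta'$.

By log-concavity of $\bar\Phi$, the ratio of the integrands at $x$ and at $b$ decreases with $z$. The part $z>z_0$ thus contributes at most
\[
e^{[(b-z_0)^2-(x-z_0)^2]/2+o(\ell)}\,[Q_\pm(b)+Q_0(b)]\le e^{-x^2/2-z_0(b-x)+o(\ell)}=o(Q_0(x)).
\]
Hence $Q_\pm=(1+o(1))Q_0$ and $\delta=o(Q_0)$, uniformly on this interval. By \eqref{three}, $\ln Q_0$ drops by at most $\epsilon+o(1)$ over each step of length $2\alpha$ within it. By \eqref{q0}, it drops by at least $\zeta(1-2\zeta)b^2-o(\ell)$ across $[(1-2\zeta)b,(1-\zeta)b]$. It follows that $\limsup2\alpha b\le\epsilon/(1-2\zeta)$. For small $\zeta$, this contradicts $2\alpha b\to(1+\zeta_0)\epsilon$.\hfill$\Box$

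\end{document}
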